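# SHARP EXPONENTS FOR TRADING SAMPLES AGAINST DRIFT ERROR IN HIGH-DIMENSIONAL DIFFUSIONS UNDER RADIAL DRIFT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a radial drift bound with barrier height $\chi$, an $L^1$ drift error $\varepsilon$ can move the invariant law of a diffusion by about $\varepsilon e^{\chi}$ in Wasserstein-1 distance. We determine how far any estimator can reduce this amplification when it also receives $n$ fresh samples from the true invariant law. Both drifts are autonomous, satisfy the radial bound and share a constant noise coefficient; neither need be a gradient. As $\chi\to\infty$, with $n$ and $1/\varepsilon$ exponential in $\chi$ and in dimensions with $d/\chi\to\infty$ and $\log\log d=o(\chi)$, we find the minimax error up to a factor $e^{o(\chi)}$, for both $L^1$ and $L^2$ drift error. Until the error saturates, its amplification depends only on $n\varepsilon^2$ and has four phases. For $L^1$ error it remains $e^{\chi}$ while $n\varepsilon^2\le e^{-2\chi}$, and it becomes subexponential exactly at $n\varepsilon^2=e^{2\chi}$. In between, it is governed by the reliability function of the infinite-bandwidth Gaussian channel. The main tool compares any number of trajectories with a regular simplex code.

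## 1 INTRODUCTION

A learned drift usually comes with data from the law it should reproduce. We ask how much these data can reduce the error caused by the drift.

Consider $\mathrm dY_t=b_t(Y_t)\,\mathrm dt+\sigma_t\,\mathrm dB_t$ on $\mathbb R^d$, with scalar $\sigma_t\ge\sigma>0$ and

$$\langle b_t(x)-b_t(y),x-y\rangle\le -m\|x-y\|^2+2A\|x-y\|. \tag{1}$$

Put $\chi=A^2/(m\sigma^2)$. We measure time in units of $1/m$ and length in units of $\sigma/\sqrt m$, so that $m=\sigma=1$ and $A=\sqrt\chi$. We assume $\chi\ge1$ throughout.

Anonymous (2026) finds the optimal coefficient $\kappa(t)$ with which errors propagate in $W_1$ under (1). Its integral is asymptotic to $2\sqrt{\pi\chi}\,e^\chi$. The extremal example is a double well, in which the drift error changes the relative weight of the two wells. A few samples would reveal a gross error in this one number. An example that resists $n$ samples should have about $n$ wells, so we need to know how many wells (1) can support, and for how long.

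A contraction rate cannot answer this. A chain on $K$ equidistant states that refreshes uniformly at rate $e^{-\chi}$ contracts at that rate for every $K$. When it is started from $n\ll K$ samples, it still needs time $e^\chi$ to approach equilibrium. We show that diffusions satisfying (1) cannot imitate this chain.

**The trade-off.** Define

$$E(z)=\begin{cases}1-z,&0\le z\le \tfrac12,\\ (\sqrt2-\sqrt z)^2,&\tfrac12\le z\le2.\end{cases}\tag{2}$$

This is the reliability function of the infinite-bandwidth Gaussian channel with capacity 2. After a logarithmic burn-in and a further time $e^{\chi E(z)+o(\chi)}$, a diffusion started from $n$ samples has the sampling error of a law with $e^{\chi z+o(\chi)}$ atoms. Balancing this error against the accumulated drift error turns out to be optimal among all estimators.

**Contributions.**

(i) *Minimax exponents.* For autonomous drifts and the dimensions specified in the abstract, we find the exponent of the best $W_1$ error obtainable from an approximate drift and $n$ samples (Theorem 2.1).

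(ii) *A dimension-free sampling bound.* We bound the error of empirical initialization from any sub-Gaussian law, allowing time-dependent and non-gradient drifts (Theorem 2.2).

(iii) *A comparison for many trajectories.* With unit noise, identifying one of $N$ starting points from the endpoint is at least as hard as decoding an explicit simplex code (Proposition 3.2).

### 1.1 Related work

**Stability without samples.** Eberle (2016) proves contraction by reflection coupling, and Huggins & Zou (2017) turn contraction into bounds between invariant laws. Anonymous (2026) obtains the optimal coefficient under (1). Theorem 2.1 shows when the resulting factor $e^\chi$ survives access to data, and what replaces it otherwise.

**Initialization from data.** Running a learned diffusion from samples is analyzed by Koehler & Vuong (2023), Koehler, Lee & Vuong (2024) and, for the exact drift, Huang et al. (2024). The closest result is that of Koehler, Lee & Vuong. They assume reversibility and a gap above the first $k$ eigenvalues, verify this for mixtures of $k$ well-connected components, and obtain a sample complexity nearly linear in $k$. They also note a lower bound from unknown mixture weights. That scores are insensitive to such weights is well known (Wenliang & Kanagawa, 2020; Koehler, Heckett & Risteski, 2023). We assume no reversibility, higher-order gap or mixture structure, and derive the effective $k$ at every time scale from (1).

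**Methods.** Our coupling is a many-point version of coupling by change of measure (Arnaudon, Thalmaier & Wang, 2006; see also Altschuler & Chewi, 2023). Lemma 3.1 is an adapted form of the Gaussian interpolation of Slepian (1962) and Kahane (1986). Lemma 3.4 uses the radial spectral embedding of Lee, Oveis Gharan & Trevisan (2014) and Wang's (1997) passage from a Harnack inequality to hyperboundedness. Miclo (2015) earlier combined hyperboundedness with higher-order Cheeger inequalities. Formula (2) is classical in coding theory (Gallager, 1968, Chapter 8).

## 2 Setup and Main Results

### 2.1 Diffusions and estimators

As in Anonymous (2026), coefficients are *regular* on $[0,T]$ if $\sigma_t$ is continuous and positive, $b,\nabla b,\nabla^2b$ are jointly continuous, and $\nabla b,\nabla^2b$ are bounded. The *radial class* consists of regular coefficients with $\sigma_t\ge1$ that satisfy (1). Transition kernels are denoted by $P_{s,t}$.

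We use the following results of Anonymous (2026, Theorem 2.3, Proposition 4.1 and Lemma B.1). Let $(b,\sigma_\cdot)$ be in the radial class and let $(b',\sigma_\cdot)$ be regular, with laws $\mu_t,\mu'_t$ having finite first moments. There is a function $\kappa$, depending only on $\chi$, such that

$$W_1(\mu_T',\mu_T)\le\kappa(T)W_1(\mu_0',\mu_0)+\int_0^T\kappa(T-t)\|b'_t-b_t\|_{L^1(\mu'_t)}\,\mathrm dt, \tag{3}$$

$$0\le\kappa\le5\chi,\qquad I_\chi:=\int_0^\infty\kappa(t)\,\mathrm dt\sim2\sqrt{\pi\chi}\,e^\chi .$$

Let $\mathcal B_d$ be the set of autonomous drifts in the radial class, with unit noise. By (3), each $b\in\mathcal B_d$ has a unique invariant law $\pi_b$ with finite first moment, which attracts all such laws in $W_1$.

For $p\in\{1,2\}$ and $\varepsilon>0$, call $(b,\widehat b)\in\mathcal B_d^2$ *admissible* if $\|\widehat b-b\|_{L^p(\pi_b)}\le\varepsilon$. An estimator $\widetilde\pi$ receives the whole function $\widehat b$ and independent samples $X_1,\dots,X_n\sim\pi_b$, and returns a probability law. The drift $\widehat b$ is fixed before the samples are drawn. The minimax error is

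$$\mathcal R_p(n,\varepsilon)=\inf_{\widetilde\pi}\ \sup_{(b,\widehat b)\text{ admissible}}\ \mathbb E\,W_1\big(\widetilde\pi(\widehat b;X_1,\dots,X_n),\pi_b\big).$$

### 2.2 The minimax exponent

Define

$$a_1(\xi)=\begin{cases}1,&\xi\le-2,\\ (1-\xi)/3,&-2\le\xi\le-\frac12,\\ (\sqrt{4-\xi}-\sqrt2)^2,&-\frac12\le\xi\le2,\\ 0,&\xi\ge2,\end{cases}
\qquad
a_2(\xi)=\begin{cases}1/2,&\xi\le-1,\\ (1-\xi)/4,&-1\le\xi\le0,\\ (2-\xi)^2/16,&0\le\xi\le2,\\ 0,&\xi\ge2.\end{cases}$$

**Theorem 2.1 (Samples against drift error).** *Fix $p\in\{1,2\}$ and $\rho,\theta\ge0$. Let $\chi\to\infty$ with $n=\lceil e^{\rho\chi}\rceil$, $\varepsilon=e^{-\theta\chi}$, $d/\chi\to\infty$ and $\log\log d=o(\chi)$. Then*

$$\mathcal R_p(n,\varepsilon)=e^{o(\chi)}\min\big\{1,\ \varepsilon\,e^{\chi a_p(\rho-2\theta)}\big\}. \tag{4}$$

*The rate is attained either by running the learned diffusion from the empirical measure for a suitable time or by returning its invariant law.*

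**Bounds at finite parameters.** For independent standard Gaussians $G_1,\dots,G_N$, $N\ge2$, put

$$q_N(s)=\mathbb P\Big(\max_{j\ge2}G_j>G_1+s\Big),\qquad T_N=\frac{10^6\,\chi\log(N+\chi)}{q_N(2A)} .$$

Thus $q_N(s)$ is the decoding error, in standard Gaussian noise, of a regular simplex with $N$ vertices and edge length $\sqrt2\,s$. It decreases in $s$.

Write $\|f\|_{\psi_2(\nu)}=\inf\{K>0:\nu e^{f^2/K^2}\le2\}$. A law $\mu_0$ has *radius* $r_0$ if, for some $x_0$, the function $\|x-x_0\|$ has $\psi_2(\mu_0)$ norm at most $r_0$. Let $\mu^{(n)}$ denote the empirical measure of $n$ independent samples from $\mu$.

**Theorem 2.2 (Sampling error).** *Let the coefficients be in the radial class, in any dimension, and let $\mu_0$ have radius $r_0$. If $N\ge2$ and $T\ge\log(2+4r_0)+T_N$, then for every $n\ge1$,*

$$\mathbb E\,W_1\big(\mu_0^{(n)}P_{0,T},\,\mu_0P_{0,T}\big)\le40A\sqrt{N/n}. \tag{5}$$

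**Proposition 2.3 (Upper bounds).** *Let $(b,\widehat b)$ be admissible, let $\widehat P_t$ be the semigroup of $\widehat b$, and put $t_d=\log(2+40A\sqrt d)$. For $N\ge2$ and $T=t_d+T_N$,*

$$\mathbb E\,W_1(\pi_b^{(n)}\widehat P_T,\pi_b)\le40A\sqrt{N/n}+15\chi\varepsilon T^{1/p}, \tag{6}$$

$$W_1(\pi_{\widehat b},\pi_b)\le\min\big\{2A+\varepsilon,\ 30\chi\varepsilon(t_d+2I_\chi)^{1/p}\big\}. \tag{7}$$

**Proposition 2.4 (Lower bounds).** *(a) Let $N\ge2$ be even and $0<\beta<\frac12$. If $d\ge4\beta^{-2}\log N$ and $q_N(2(1-2\beta)A)\le\frac14$, then*

$$\mathcal R_p(n,\varepsilon)\ge\frac{\beta A}{48}\min\left\{1,\ \sqrt{\frac Nn},\ \frac{\varepsilon}{A\,q_N(2(1-\beta)A)^{1/p}}\right\}. \tag{8}$$

*(b) If $\varepsilon\le1$ and $d\ge k:=\lceil\log_2(2n)\rceil$, then $\mathcal R_p(n,\varepsilon)\ge\varepsilon/(256k^3)$.*

## 3 Proof Outline

We steer $N$ trajectories to a common endpoint. Girsanov's theorem then presents the diffusion as a Gaussian channel with feedback, whose inputs have bounded pairwise distances. No such channel beats the regular simplex. Many slowly decaying observables would give a better code, so there are few of them, and this controls the sampling error. Gaussian mixtures centered on an approximate simplex give the matching lower bound.

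### 3.1 Simplex comparison

**Lemma 3.1 (Adapted Gaussian comparison).** *Let $g_1,\dots,g_N$ be bounded progressively measurable $\mathbb R^d$-valued processes on $[0,\tau]$, and let*

$$L_i(t)=\exp\Big(\int_0^t g_i\cdot\mathrm dB-\tfrac12\int_0^t\|g_i\|^2\,\mathrm du\Big).$$

*Let $D>0$ be deterministic and continuous, with $\int_0^\tau D^2=2s^2$ and $s>0$. If $\|g_i-g_j\|\le D$ for all $i\ne j$, then*

$$\mathbb E\max_iL_i(\tau)\le N(1-q_N(s)).$$

*If $\|g_i-g_j\|\ge D$ for all $i\neq j$, the inequality is reversed.*

*Proof.* For $\ell\in(0,\infty)^N$, set $F(v,\ell)=\mathbb E\max_i\ell_ie^{\sqrt vG_i-v/2}$. This function is continuous for $v\ge0$ and smooth for $v>0$. With subscripts for derivatives in $\ell$, it satisfies $\partial_vF=\frac12\sum_i\ell_i^2F_{ii}$ and $0\le F_i\le1$.

The maximum is submodular, so $c_{ij}:=-\ell_i\ell_jF_{ij}\ge0$ for $i\ne j$. Since $F$ is homogeneous of degree one, $\ell_i^2F_{ii}=\sum_{j\ne i}c_{ij}$. Put $v(t)=\frac12\int_t^\tau D^2$. The Itô drift of $F(v(t),L(t))$ is therefore

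$$\frac12\sum_{i<j}c_{ij}\big(\|g_i-g_j\|^2-D^2\big).$$

The stochastic integral is a martingale because $F_i$ and $g_i$ are bounded. The bound $F\le\sum_i\ell_i$ permits $t\uparrow\tau$. Thus $\mathbb E\max_iL_i(\tau)$ lies on the asserted side of $F(s^2,\mathbf 1)$. Finally, a Gaussian shift gives

$$F(s^2,\mathbf 1)=\sum_i\mathbb E\big[e^{sG_i-s^2/2};\,G_i=\max_jG_j\big]=N(1-q_N(s)).\qquad\square$$

**Proposition 3.2 (Many-point comparison).** *Let $P$ be a transition kernel over an interval of length $\tau>0$, for the radial class with unit noise. Put $s_\tau(r)=2A+r/\sqrt{e^{2\tau}-1}$. If $x_1,\dots,x_N$ have diameter at most $r$ and $H_1,\dots,H_N$ are disjoint Borel sets, then*

$$\frac1N\sum_{i=1}^NP(x_i,H_i^c)\ge q_N(s_\tau(r)). \tag{9}$$

*Moreover, for Borel $f\ge0$,*

$$(Pf(x))^2\le e^{2s_\tau(\|x-y\|)^2}P(f^2)(y). \tag{10}$$

*Proof.* We may take the interval to be $[0,\tau]$ and assume $r>0$. Set

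$$D(t)=\frac{2\,(r+2A(e^\tau-1))}{e^{2\tau}-1}\,e^t,\qquad R'=2A-R-D,\qquad R(0)=r.$$

Direct integration gives $R(\tau)=0$ and

$$\int_0^\tau D^2=\frac{2(r+2A(e^\tau-1))^2}{e^{2\tau}-1}\le2s_\tau(r)^2.$$

The function $e^tR(t)$ is concave in $e^t$, so $R>0$ on $[0,\tau)$. On that interval solve, with one Brownian motion,

$$\mathrm dY^i=\big(b_t(Y^i)-g_i\big)\,\mathrm dt+\mathrm dB,\qquad g_i=\frac DR\,(Y^i-Y^1),\qquad Y^i_0=x_i.$$

The noise cancels in every difference. Wherever $Y^i\ne Y^j$, (1) gives

$$\frac{\mathrm d}{\mathrm dt}\|Y^i-Y^j\|\le2A-\Big(1+\frac DR\Big)\|Y^i-Y^j\| .$$

The function $R$ solves the corresponding equation. Hence $\|Y^i-Y^j\|\le R$ and $\|g_i-g_j\|\le D$ for all pairs at once. In particular, all paths end at $Y^1_\tau$, and each $g_i$ is bounded because $g_1=0$.

Under $L_i(\tau)\,\mathrm d\mathbb P$, the process $Y^i$ is the original diffusion started at $x_i$. Thus $Pf(x_i)=\mathbb E[L_i(\tau)f(Y^1_\tau)]$, and

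$$\sum_iP(x_i,H_i)\le\mathbb E\max_iL_i(\tau).$$

Lemma 3.1 gives (9). For (10), take $x_1=y$ and $x_2=x$, and use Cauchy–Schwarz with $\mathbb EL_2(\tau)^2\le\exp\int_0^\tau D^2$. $\square$

### 3.2 Slow observables and upper bounds

Call a law $\nu$ *concentrated* if $\|f-\nu f\|_{\psi_2(\nu)}\le10A$ for every 1-Lipschitz $f$. The next two lemmas are proved in Appendices B and C.

**Lemma 3.3 (Concentration).** *In the radial class with unit noise, if $\mu_0$ has radius $r_0\le e^t$, then $\mu_0P_{0,t}$ is concentrated. For $b\in\mathcal B_d$, the law $\pi_b$ has radius $10A\sqrt d$.*

**Lemma 3.4 (Few slow observables).** *Let $N\ge2$, $\tau=8\log(N+\chi)$ and $\delta=q_N(2A)/4000$. Let $P$ be as in Proposition 3.2 and let $\nu$ be concentrated. Regard $P$ as a contraction from $L^2(\nu P)$ to $L^2(\nu)$. Then the spectral subspace of $P^*P$ for $(1-\delta,1]$ has dimension less than $16N$.*

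*Proof of Theorem 2.2.* We first reduce to unit noise. Write the noise as a standard Brownian motion plus an independent process $Z_t=\int_0^t\sqrt{\sigma_u^2-1}\,\mathrm dB'_u$. Given $Z$, the process $Y-Z$ has unit noise and drift $b_t(\cdot+Z_t)$, which is in the radial class. Since $W_1$ is convex and translation invariant, it suffices to prove (5) conditionally on $Z$.

Let $\mu_t=\mu_0P_{0,t}$. Let $J_t$ be the squared Hilbert–Schmidt norm of $P_{0,t}:L^2(\mu_t)\to L^2(\mu_0)$; it is nonincreasing in $t$. Divide (10) by its exponential factor, integrate over $y\sim\mu_0$, and use Jensen's inequality to get

$$(P_{0,t}f(x))^2\le\mu_t(f^2)\int e^{2s_t(\|x-y\|)^2}\mu_0(\mathrm dy).$$

For $t\ge t_0:=\log(2+4r_0)$, we have $2s_t(r)^2\le16\chi+r^2/(2r_0)^2$; we may assume $r_0>0$. Also $\|x-y\|$ has $\psi_2(\mu_0\otimes\mu_0)$ norm at most $2r_0$. Thus, for $\mu_0$-almost every $x$, the law $P_{0,t}(x,\cdot)$ has a density $\varrho_{t,x}\in L^2(\mu_t)$, and

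$$J_t=\int\|\varrho_{t,x}\|^2_{L^2(\mu_t)}\,\mu_0(\mathrm dx)\le2e^{16\chi}\le e^{17\chi}.$$

For $t\ge t_0$, Lemmas 3.3 and 3.4 apply to $\nu=\mu_t$ and $P=P_{t,t+\tau}$. The operators $PP^*$ and $P^*P$ have the same nonzero spectral multiplicities. Hence $PP^*\preceq(1-\delta)\mathrm{Id}+\delta\Pi$ for an orthogonal projection $\Pi$ of rank less than $16N$, and

$$J_{t+\tau}=\operatorname{tr}(P_{0,t}PP^*P_{0,t}^*)\le(1-\delta)J_t+16N\delta .$$

Iterating $\lceil17\chi/\delta\rceil$ times takes time at most $T_N$ and gives $J_T\le16N+1$.

Every 1-Lipschitz function has standard deviation at most $10A$ under $\mu_T$. The random densities $\varrho_{T,X_i}$ are independent with mean 1. Duality and Cauchy–Schwarz now give

$$\mathbb E\,W_1(\mu_0^{(n)}P_{0,T},\mu_T)\le10A\,\mathbb E\Big\|\frac1n\sum_i\varrho_{T,X_i}-1\Big\|_{L^2(\mu_T)}\le10A\sqrt{\frac{J_T-1}n}.\qquad\square$$

*Proof of Proposition 2.3.* Write $\pi=\pi_b$. We claim that

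$$W_1(\pi\widehat P_T,\pi)\le15\chi\varepsilon T^{1/p}\qquad(T\ge t_d). \tag{11}$$

For $p=1$, apply (3) with $\widehat b$ as the reference drift. For $p=2$, Girsanov's theorem gives $\mathrm{KL}(\pi\|\nu)\le\varepsilon^2T/2$, where $\nu=\pi\widehat P_T$. This law is concentrated by Lemma 3.3. A centered function with $\psi_2(\nu)$ norm at most $K$ satisfies $\log\nu e^{\lambda f}\le\lambda^2K^2$. Entropy duality (Bobkov & Götze, 1999) then gives $W_1(\pi,\nu)\le20A\sqrt{\mathrm{KL}(\pi\|\nu)}$, which proves (11).

Theorem 2.2, applied to $\widehat b$ with initial law $\pi$, now yields (6).

Some $T\in[t_d,t_d+2I_\chi]$ has $\kappa(T)\le\frac12$. For this $T$,

$$W_1(\pi_{\widehat b},\pi)\le\tfrac12W_1(\pi_{\widehat b},\pi)+W_1(\pi\widehat P_T,\pi),$$

which gives the second bound in (7). For the first, couple the stationary process $Y$ synchronously with the learned process from the same starting point. Their distance $r$ satisfies $r'\le2A-r+\|\widehat b(Y)-b(Y)\|$. Take expectations and let time tend to infinity. $\square$

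### 3.3 Sharpness

Take $N$ Gaussians whose centers are at mutual distances close to $2A$. The Langevin drift of any mixture of them satisfies (1). Changing the weights by a relative amount $\eta$ moves the law by order $\eta A$, but changes the drift by only $O(\eta Aq_N^{1/p})$ in $L^p$. The samples cannot locate the changes when $\eta\lesssim\sqrt{N/n}$. Appendix D makes this precise and proves Proposition 2.4.

## 4 Sample Sizes and Phases

*Proof of Theorem 2.1.* Put $\xi=\rho-2\theta$. For $z\in[0,2]$, take $N=2\lceil e^{z\chi}\rceil$. By Lemma A.1 and the assumption $\log\log d=o(\chi)$, we have $t_d+T_N=e^{\chi E(z)+o(\chi)}$. Hence (6) gives

$$\limsup\frac1\chi\log\mathcal R_p\le-\theta+\max\Big\{\frac{z-\xi}2,\frac{E(z)}p\Big\}. \tag{12}$$

By (7), the same limit superior is at most $\min\{0,1/p-\theta\}$.

For $z<2$, apply (8) with $\beta=\max\{\sqrt{12\chi/d},1/\chi\}\to0$. Its hypotheses hold for large $\chi$ because $E(z)>0$. Lemma A.1 gives

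$$\liminf\frac1\chi\log\mathcal R_p\ge\min\Big\{0,\ -\theta+\frac{z-\xi}2,\ -\theta+\frac{E(z)}p\Big\}. \tag{13}$$

If $\xi\le-2/p$, then (13) at $z=0$ matches (7). If $\xi\ge2$, then (12) at $z=2$ matches Proposition 2.4(b).

Otherwise the equation $(z-\xi)/2=E(z)/p$ has a unique solution $z\in(0,2)$, and the upper and lower bounds agree there. Call the common value $a$. If $z\le\frac12$, then $a=(1-\xi)/(p+2)$. If $z\ge\frac12$, then $\xi=(\sqrt2-\sqrt{pa})^2-2a$. Solving for $p=1$ and $p=2$ gives $a=a_p(\xi)$. $\square$

**The four phases.** For $L^1$ error below saturation, the result reads as follows, up to factors $e^{o(\chi)}$.

| Range of $n\varepsilon^2=e^{\xi\chi}$ | Minimax error |
|---|---|
| $\xi\le-2$ | $\varepsilon e^\chi$ |
| $-2\le\xi\le-\frac12$ | $(\varepsilon e^\chi/n)^{1/3}$ |
| $-\frac12\le\xi\le2$ | $\varepsilon\exp\{\chi(\sqrt{4-\xi}-\sqrt2)^2\}$ |
| $\xi\ge2$ | $\varepsilon$ |

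In the first phase, no use of the data improves the exponent given by (3). For $L^2$ error, the first two rates are $\varepsilon e^{\chi/2}$ and $(\varepsilon^2e^\chi/n)^{1/4}$.

**The required accuracy.** For $\rho\le2$, the bounds above show that the minimax error is exponentially small exactly when $p\theta>E(\rho)$. Up to $n=e^{\chi/2}$, the threshold is $\varepsilon^p=ne^{-\chi}$, so samples compensate for drift error at a linear rate. Beyond that size the return diminishes. Removing the exponential accuracy requirement takes $e^{2\chi}$ samples, the square of what the linear law would predict.

## 5 Conclusion

The factor $e^\chi$ in the stability bound corresponds to the zero-rate value $E(0)=1$ of a coding exponent. Once samples are available, the whole curve $E$ determines the best possible error. Our bounds match in exponent only. We have not determined the answer for $d=O(\chi)$, under an additional one-sided Lipschitz bound, or for the smaller class $\|b(x)+x\|\le A$. The upper bounds hold in all three cases, but the lower-bound examples need not belong to them.

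## A Error Probability of the Simplex

**Lemma A.1.** *(a) For $s\ge2$, $q_N(s+1/s)\ge q_N(s)/(2e^2)$.*

*(b) If $\chi\to\infty$, $s/\sqrt\chi\to2$ and $\chi^{-1}\log N\to z\in[0,2]$, then $-\chi^{-1}\log q_N(s)\to E(z)$.*

*Proof.* Let $\overline\Phi$ be the standard Gaussian tail and $M=\max_{j\ge2}G_j$, so that $q_N(s)=\mathbb E\,\overline\Phi(s-M)$. The integrand increases with $M$, and $\mathbb P(M\ge0)\ge\frac12$. Hence the event $M\ge0$ contributes at least half of the expectation. The Gaussian hazard rate at $u$ is at most $u^++1$, so $\overline\Phi(u+1/s)\ge e^{-2}\overline\Phi(u)$ for $u\le s$. This proves (a).

Part (b) is the classical exponent for orthogonal signals. Given $G_1$, the error probability is within a factor 2 of $\min\{1,(N-1)\overline\Phi(G_1+s)\}$. Substituting $G_1+s=y\sqrt{2\chi}$, Laplace's method gives the exponent

$$\min_{y\ge0}\big\{(\sqrt2-y)^2+(y^2-z)^+\big\}.$$

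The minimum is attained at $y=\max\{2^{-1/2},\sqrt z\}$ and equals $E(z)$. $\square$

## B Concentration

*Proof of Lemma 3.3.* With additive noise, the solution $Y^x_t(\omega)$ is defined for every continuous driving path $\omega$. For an absolutely continuous path $h$ with $h(0)=0$, subtracting the equations and using (1) gives

$$\|Y_t^x(\omega+h)-Y_t^{x_0}(\omega)\|\le e^{-t}\|x-x_0\|+2A+\|\dot h\|_{L^2}/\sqrt2. \tag{14}$$

Let $f$ be 1-Lipschitz and let $c$ be a median of $f(Y_t^{x_0})$. Let $\sqrt2\,U(\omega)$ be the larger of the Cameron–Martin distances from $\omega$ to $\{f(Y_t^{x_0})\le c\}$ and to $\{f(Y_t^{x_0})\ge c\}$.

Borell's (1975) inequality states that the Cameron–Martin distance to a set of probability at least $\frac12$ exceeds $u$ with probability at most $\overline\Phi(u)$. Thus $\mathbb P(U>u)\le e^{-u^2}$ and $\|U\|_{\psi_2}\le\sqrt2$. By (14),

$$|f(Y_t^x)-c|\le e^{-t}\|x-x_0\|+2A+U.$$

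For $x\sim\mu_0$, the right side has $\psi_2$ norm at most $1+2A/\sqrt{\log2}+\sqrt2\le5A$. Centering at the mean at most doubles this norm, which proves the first assertion.

For $b\in\mathcal B_d$, the laws $\delta_0P_{0,t}$ are concentrated and converge to $\pi_b$ in $W_1$. By Fatou's lemma, $\pi_b$ is concentrated. If $\bar x$ is its mean, convexity gives

$$\pi_b\,e^{\|x-\bar x\|^2/(100\chi d)}\le\frac1d\sum_{j=1}^d\pi_b\,e^{(x_j-\bar x_j)^2/(100\chi)}\le2.\qquad\square$$

We record a consequence. Let $\nu$ be concentrated, let $\nu(S)\ge\alpha$, and put $f=\operatorname{dist}(\cdot,S)$. Since $f=0$ on $S$, we have $\nu f\le10A\sqrt{\log(2/\alpha)}$. Therefore

$$\nu\Big(f>10A\big(\sqrt{\log(2/\alpha)}+u\big)\Big)\le2e^{-u^2}\quad(u\ge0),\qquad\text{and}\qquad\|f\|_{\psi_2(\nu)}\le30A\ \text{ if }\alpha=\tfrac12. \tag{15}$$

## C From Slow Observables to a Code

*Proof of Lemma 3.4.* Suppose that the subspace contains $k=16N$ orthonormal functions. Collect Borel representatives in $f:\mathbb R^d\to\mathbb R^k$ and put $h=Pf$. Then

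$$\nu P\|f\|^2=k,\qquad\nu\|h\|^2\ge(1-\delta)k,\qquad\nu\langle h,z\rangle^2\le1\quad\text{for }\|z\|=1. \tag{16}$$

We construct $N$ points that violate (9). Since $N+\chi\ge3$,

$$\lambda:=(e^{2\tau}-1)^{-1/2}\le10^{-3}(N+\chi)^{-3/2}.$$

**A fourth moment.** The set $S=\{P\|f\|^2\le2k\}$ has $\nu(S)\ge\frac12$. By (10), $h$ is defined everywhere and

$$\|h(x)\|^4\le4k^2\exp\big\{32\chi+8\lambda^2\operatorname{dist}(x,S)^2\big\}.$$

Because $8\lambda^2\le(30A)^{-2}$, (15) gives

$$\nu\|h\|^4\le8k^2e^{32\chi}. \tag{17}$$

**Stable points.** Let $Q=\|h\|^2\nu/k$, a measure of mass at least $\frac34$. The conditional variance $v=P\|f\|^2-\|h\|^2$ satisfies $\nu v\le\delta k$. Hence $Q(v>4\delta\|h\|^2)\le\frac14$, and the set

$$\Gamma=\{h\ne0,\ v\le4\delta\|h\|^2\}$$

has $Q(\Gamma)\ge\frac12$.

**Separated directions.** Write $\bar h=h/\|h\|$. If $z$ is a unit vector and $\|\bar h-z\|\le1$, then $\|h\|^2\le4\langle h,z\rangle^2$. So (16) gives

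$$Q(\|\bar h-z\|\le1)\le4/k. \tag{18}$$

Using a $\frac18$-net, partition the unit sphere into at most $17^k$ Borel cells of diameter at most $\frac14$. Call a cell $C$ *heavy* if $Q(\Gamma\cap\{\bar h\in C\})\ge17^{-k}/4$. The heavy cells together carry $Q$-mass at least $\frac14$.

Choose a maximal family of heavy cells at mutual distances at least $\frac12$, and fix a point in each. Every heavy cell lies within distance 1 of one of these points. By (18), the family has at least $k/16=N$ members $C_1,\dots,C_N$.

**Nearby representatives.** Put $S_i=\Gamma\cap\{\bar h\in C_i\}$. Cauchy–Schwarz and (17) give

$$\nu(S_i)\ge\frac{k^2Q(S_i)^2}{\nu\|h\|^4}\ge\alpha:=\frac{17^{-2k}e^{-32\chi}}{128},\qquad\log\frac2\alpha\le91(N+\chi).$$

Apply (15) to each $S_i$ with $u=\sqrt{\log(4N)}$. By a union bound, some point is at distance less than $110A\sqrt{N+\chi}$ from every $S_i$. We can therefore choose $x_i\in S_i$ with diameter at most $r=220A\sqrt{N+\chi}$. For this $r$,

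$$s_\tau(r)=2A+\lambda r\le2A+\frac1{2A}.$$

**Decoding.** Let $H_i=\{y:\|f(y)-h(x_i)\|<\|h(x_i)\|/8\}$. On $H_i$, the direction of $f$ is at distance less than $\frac14$ from $\bar h(x_i)$. The sets $H_i$ are therefore disjoint. Since $x_i\in\Gamma$, Chebyshev's inequality gives $P(x_i,H_i^c)\le256\delta$. Proposition 3.2 and Lemma A.1(a) now imply

$$\frac{256}{4000}\,q_N(2A)\ge q_N\Big(2A+\frac1{2A}\Big)\ge\frac{q_N(2A)}{2e^2}.$$

This is false, because $512e^2<4000$. $\square$

## D Lower Bounds

**Lemma D.1 (Assouad's method, 1983).** *Let $(b_\omega,\widehat b)$, $\omega\in\{\pm1\}^J$, be admissible pairs with a common $\widehat b$, and write $\pi_\omega=\pi_{b_\omega}$. Let $g_1,\dots,g_J$ be bounded functions such that every sum $\sum_j\pm g_j$ is 1-Lipschitz. Suppose that, whenever $\omega,\omega'$ differ only in coordinate $j$,*

$$\mathrm{KL}(\pi_\omega\|\pi_{\omega'})\le\frac1{2n},\qquad|(\pi_\omega-\pi_{\omega'})g_j|\ge\Delta_j .$$

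*Then $\mathcal R_p(n,\varepsilon)\ge\frac14\sum_j\Delta_j$.*

*Proof.* Duality gives $W_1(\widetilde\pi,\pi_\omega)\ge\sum_j|(\widetilde\pi-\pi_\omega)g_j|$. For neighbors in coordinate $j$, Pinsker's inequality bounds the total variation between the laws of the samples by $\frac12$. The two expected values of the $j$th term therefore sum to at least $\Delta_j/2$. Average over $\omega$. $\square$

### D.1 Gaussian mixtures

*Proof of Proposition 2.4(a).* **Centers.** Draw $N$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has inner product exceeding $\beta$ in absolute value with probability less than $N^2e^{-d\beta^2/2}\le1$. After rescaling a good outcome, we obtain $v_1,\dots,v_N$ with

$$2(1-\beta)A\le\|v_i-v_j\|\le2A\qquad(i\ne j).$$

Let $\gamma_i=\mathcal N(v_i,\frac12I_d)$, and let $V_i$ be the open Voronoi cell of $v_i$. Apply the reversed case of Lemma 3.1 on $[0,1]$, with the constant inputs $\sqrt2\,v_i$. It gives

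$$\frac1N\sum_i\gamma_i(V_i^c)\le q:=q_N(2(1-\beta)A). \tag{19}$$

Put $f_i=\min\{\beta A,\operatorname{dist}(\cdot,V_i^c)\}$ and $c=(1-2\beta)/(1-\beta)$. Then $f_i=\beta A$ on $v_i+c(V_i-v_i)$. The same comparison, applied to the centers $cv_i$, gives

$$\frac1N\sum_i\gamma_i(f_i=\beta A)\ge1-q_N(2(1-2\beta)A)\ge\frac34. \tag{20}$$

**Drifts.** Set $\eta=\frac1{12}\min\{1,\sqrt{N/n},\varepsilon/(Aq^{1/p})\}$. For $\omega\in\{\pm1\}^{N/2}$, let $\zeta_{2j-1}=\omega_j$ and $\zeta_{2j}=-\omega_j$, and define

$$\bar\pi=\frac1N\sum_i\gamma_i,\qquad\pi_\omega=\frac1N\sum_i(1+\eta\zeta_i)\gamma_i,\qquad\widehat b=\tfrac12\nabla\log\bar\pi,\qquad b_\omega=\tfrac12\nabla\log\pi_\omega .$$

Each drift equals $-x$ plus the posterior mean of the center. This mean lies in a convex set of diameter at most $2A$, so (1) holds. Its first two derivatives are multiples of bounded posterior moments, so the drifts are regular. The invariant law of $b_\omega$ is $\pi_\omega$.

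Let $w_i(x)$ be the posterior weights under $\bar\pi$, let $i_*$ index a largest one, and put $\bar\zeta=\sum_iw_i\zeta_i$. Then

$$b_\omega-\widehat b=\frac{\eta}{1+\eta\bar\zeta}\sum_iw_i(\zeta_i-\bar\zeta)(v_i-v_{i_*}),\qquad\|b_\omega-\widehat b\|\le8\eta A(1-w_{i_*}).$$

The left side of (19) equals $\bar\pi(1-w_{i_*})$, and $\pi_\omega\le\frac32\bar\pi$. Hence $\|b_\omega-\widehat b\|_{L^p(\pi_\omega)}\le12\eta Aq^{1/p}\le\varepsilon$, and all pairs are admissible.

**Testing.** For neighboring $\omega,\omega'$, data processing bounds the relative entropy by that of the weight vectors. This is at most $16\eta^2/N\le1/(2n)$.

Take $g_j=f_{2j-1}-f_{2j}$. Each $f_i$ is 1-Lipschitz and vanishes outside $V_i$, and the cells are disjoint. Thus every signed sum of the $g_j$ is 1-Lipschitz. We may take

$$\Delta_j=\frac{2\eta}N\,\big|(\gamma_{2j-1}-\gamma_{2j})g_j\big|.$$

For $i'\ne i$, we have $\gamma_i(f_i-f_{i'})\ge\beta A\,(2\gamma_i(f_i=\beta A)-1)$. Summing and using (20) gives $\sum_j\Delta_j\ge\eta\beta A$. Lemma D.1 proves (8). $\square$

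### D.2 Perturbations of one Gaussian

*Proof of Proposition 2.4(b).* Let $\gamma=\mathcal N(0,\frac12I_d)$ and $\widehat b(x)=-x$. Choose a smooth even function $\phi:\mathbb R\to[0,1]$ that vanishes near zero, equals 1 outside $(-1,1)$, and has $|\phi'|\le2$. Put

$$\psi(x)=\prod_{l=1}^k\phi(4kx_l),\qquad\Lambda=8k^{3/2}.$$

Then $\|\nabla\psi\|\le\Lambda$, and a union bound gives $\gamma(\psi=1)\ge\frac12$.

Let $O_1,\dots,O_{2^k}$ be the orthants in the first $k$ coordinates. For $j\le2^{k-1}$, define

$$g_j=\frac{\psi}{\Lambda}\big(\mathbf 1_{O_{2j-1}}-\mathbf 1_{O_{2j}}\big),\qquad\pi_\omega=\Big(1+\varepsilon\sum_j\omega_jg_j\Big)\gamma .$$

Every signed sum of the $g_j$ is smooth with bounded derivatives, 1-Lipschitz, centered under $\gamma$, and at most $\frac18$ in absolute value. Therefore $b_\omega=\frac12\nabla\log\pi_\omega$ is regular, and $\|b_\omega-\widehat b\|_\infty\le\varepsilon\le A$. So all pairs are admissible.

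For neighbors in coordinate $j$,

$$\mathrm{KL}(\pi_\omega\|\pi_{\omega'})\le\frac87\cdot4\varepsilon^2\gamma(g_j^2)\le2^{-k}\le\frac1{2n},\qquad|(\pi_\omega-\pi_{\omega'})g_j|=2\varepsilon\gamma(g_j^2).$$

The last quantities sum to $2\varepsilon\gamma(\psi^2)/\Lambda^2\ge\varepsilon/(64k^3)$. Lemma D.1 completes the proof. $\square$
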